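# Hardness of Inference in Single-Layer Generative Networks via Noisy Linear Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that posterior inference can be computationally intractable in a generative network with a single softplus or ReLU layer, even when the weights are known and the data come from the model itself. The result is conditional on the subexponential hardness of either learning parity with noise or learning with errors. For a simple family of sparse random networks, one observation determines the latent vector almost exactly, yet no polynomial-time algorithm can distinguish that observation from pure noise. Consequently, no efficient sampler or encoder can approximate the posterior or the likelihood gradient, or close the variational gap. We also obtain two essentially tight results. The first gives the sample size that efficient estimators need to learn a scalar bias parameter, for which maximum likelihood needs one observation. The second shows that, with binary latent variables, the slow reconstruction rate of a classical convex program is optimal in polynomial time.

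## 1 Introduction

Likelihood-based training of a latent variable model requires expectations under the posterior distribution. The variational autoencoder (VAE, Kingma and Welling 2014) replaces the posterior by an encoder, and so optimizes only a lower bound on the log-likelihood. Qiu and Wang (2020) proposed to remove the resulting bias by stochastic approximate gradient descent (SAGD), which estimates the exact gradient with a Langevin chain. They verified their assumptions for the single-layer network

$$Z\sim N(0,I_r),\qquad X=a(WZ+b)+\varepsilon,\qquad \varepsilon\sim N(0,I_m),\tag{1}$$

where $a(x)=\log(1+e^x)$ acts coordinatewise.

However, their error bounds contain unspecified constants, and leave open whether inference in (1) takes time polynomial in the size of the network. There are good reasons to expect that it does. Each output is a monotone convex function of one linear form. Without noise, inverting the network means solving a linear system. There is no hidden layer in which to encode a circuit, and if $X$ is drawn from the model, there is no adversary to choose a difficult observation.

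In this article we show that inference in (1) is nevertheless hard, under standard cryptographic assumptions. The key observation is that a rarely active neuron has almost all of its energy in high-order interactions. Monotonicity forces its low-order part to be nonzero, but that part can be made statistically invisible. The remaining part can be simulated from noisy linear equations without knowing their solution. The main contributions are as follows:

- We give a family of networks (1) whose posterior is concentrated near one point, while the data are computationally indistinguishable from noise. The rows of $W$ are independent, sparse and random. The result also holds for the ReLU activation.
- We deduce that no efficient method approximates the posterior or the likelihood gradient, or closes the variational gap. For learning one scalar parameter, we determine the polynomial-time sample complexity up to an arbitrarily small power of $r$.
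- For binary latent variables, we show that the best reconstruction error achievable in polynomial time is $m^{1/2\pm\eta}$, although error $O(m^\eta)$ is statistically possible. Here $\eta>0$ is arbitrarily small.

**Notation:** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, $\gamma=N(0,I_r)$, and $\mathbb F_K$ for the field with $K$ elements. For a vector $t$ over a finite field, $|t|$ is the number of nonzero entries. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL. An algorithm is *efficient* if it runs in randomized time polynomial in $m$. Real numbers are handled to polynomially many bits, and we suppress the rounding. "With high probability" means with probability $1-o(1)$. Constants $c,C>0$ may depend on the fixed parameters $A$, $\eta$ and $\kappa_0$ introduced below.

## 2 Related Work

Noiseless inversion of a single ReLU layer is a linear program, whereas deeper networks are NP-hard to invert in the worst case (Lei et al. 2019). For expansive networks with random weights and no biases, inversion has a benign landscape (Hand and Voroninski 2018) and the Langevin algorithm mixes rapidly (Daras et al. 2022). Our networks are also expansive and random, but have negative biases and noisy outputs.

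Cryptographic obstacles to inference are known for richer models. Pareek and Risteski (2022) construct generators that require large encoders. Gupta et al. (2024) prove hardness of posterior sampling with diffusion priors, and Risteski and Vuong (2026) prove hardness of learning to sample Ising models. These models are expressive enough to contain a cryptographic computation, and it is not apparent how to place one in (1).

Given $W$, recovering $Z$ is a regression problem for one neuron. Cryptographic hardness is known when the activation is periodic (Song, Zadik, and Bruna 2021) or the labels are adversarial (Diakonikolas, Kane, and Ren 2023). For monotone activations with independent noise, a convex surrogate gives an efficient estimator with a slow rate (Auer, Herbster, and Warmuth 1996; Kakade et al. 2011). The evidence we know for computational gaps in that setting concerns restricted algorithms, such as message passing (Barbier et al. 2019) and statistical queries. The closest work is Diakonikolas et al. (2023), whose statistical query bound for noisy halfspaces also exploits the small low-order spectrum of a rarely active threshold. To our knowledge, hardness against all efficient algorithms had not been derived for (1) on data from the model.

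Our reduction borrows two ideas. Bangachev et al. (2025) turn dense noisy linear equations into sparse ones with a much longer secret. We implement this with a Vandermonde matrix, as in Shamir (1979), so that all sufficiently large interaction orders are handled at once. Converting discrete observations into Gaussian ones, and splitting a Gaussian observation in two, are standard in average-case reductions (Ma and Wu 2015; Brennan, Bresler, and Huleihel 2018).

## 3 The Single-Layer Generative Network

In this section we define the networks and show that inference in them is statistically easy. Fix constants $A\ge1$ and $0<\eta<1$. Let $q$ be a prime and $K=q^d$, with $K\to\infty$ and $q\le(\log K)^{O(1)}$. Set

$$\beta^2=\frac{\eta}{256A},\qquad \ell=\Big\lceil\frac{30A\log K}{\beta^2}\Big\rceil,\qquad L=\beta^2\ell,\qquad r=2\ell K,\qquad m=q^{9\ell}.$$

Thus $r=K^{1+o(1)}$. The width $m$ is polynomial in $r$ when $q=2$, and is $r^{O(\log\log r)}$ in general.

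Identify $\mathbb R^r$ with the space of complex arrays $(z_{j,u})$, where $1\le j\le\ell$ and $u\in\mathbb F_K$. The $m$ rows of $W$ are independent. A row $w$ chooses independent uniform indices $u_j\in\mathbb F_K$ and angles $\alpha_j\in[0,2\pi)$, and acts by

$$\langle w,z\rangle=\beta\sum_{j=1}^{\ell}\operatorname{Re}\big(e^{-\mathrm i\alpha_j}z_{j,u_j}\big).$$

Every row has at most $2\ell=O(\log r)$ nonzero entries, and $\|w\|^2=L$. Define the scalars $\lambda$ and $b$ by

$$\lambda=e^{b+L/2},\qquad m\lambda^2=K^{-A}.\tag{2}$$

In particular, $e^{2b}\le1/m$ and $L+b\le0$. For a fixed parameter $\theta\in[-1,1]$, the model is

$$Z\sim\gamma,\qquad X=h_\theta(Z)+\varepsilon,\qquad h_\theta(z)_i=g(\langle w_i,z\rangle+\theta),\tag{3}$$

where $W$, $Z$ and $\varepsilon\sim N(0,I_m)$ are independent. We allow either

$$g(y)=\log(1+e^{y+b})\qquad\text{or}\qquad g(y)=e^{L+b}\max(y-L,0).$$

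The first choice is exactly (1), with common bias $b+\theta$. The second is a ReLU layer with rescaled weights. The proofs use only that $g$ is nondecreasing and 1-Lipschitz, and that

$$0\le g(y)\le e^{y+b}\ \text{ for all }y,\qquad g'(y)\ge\tfrac12e^{L+b}\ \text{ for }y>L.\tag{4}$$

Write $p_\theta(x)$ for the density of $X$ given $W$, and $\Pi$ for the posterior of $Z$ given $(W,X)$.

**Theorem 1.** *With high probability under (3), the following hold.*

*(a) $\Pi\{z:\|z-Z\|>K^{-A}\}\le\exp(-K^{A+1})$.*

*(b) Every maximizer $\hat\theta$ of $\theta'\mapsto p_{\theta'}(X)$ on $[-1,1]$ satisfies $|\hat\theta-\theta|\le K^{-A}$.*

*(c) Some Gaussian distribution $Q$ satisfies $\mathrm{KL}(Q\|\Pi)\le Cr\log m$.*

Theorem 1 is unconditional. It says that a single observation identifies both the latent vector and the parameter to any prescribed polynomial accuracy.

## 4 Hardness of Inference

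We now show that this information is inaccessible to efficient algorithms. A *noisy linear equation* with secret $s\in\mathbb F_q^N$ is a pair

$$(v,c),\qquad c=v\cdot s+e,$$

where $v$ is uniform and $e$ is independent noise with a known symmetric distribution. In the *null case*, $c$ is uniform and independent of $v$. Put $\omega=e^{2\pi\mathrm i/q}$ and $\kappa=\mathbb E\,\omega^e$.

**Assumption 1.** *There are primes $q=q(N)\le N^{O(1)}$ and noise distributions with $\kappa\ge\kappa_0>0$ such that the following holds. For every constant $C$, let $T=\exp(C\sqrt N\log^{3/2}q)$. For all large $N$, an algorithm using time $T$ has advantage less than $1/T$ in distinguishing independent noisy linear equations with a common uniform secret from the null case.*

Either of two standard conjectures suffices.

- For $q=2$, this is the $2^{\omega(\sqrt N)}$ hardness of learning parity with constant noise, as assumed by Yu and Zhang (2016). The best known running time is $2^{O(N/\log N)}$ (Blum, Kalai, and Wasserman 2003).
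- For polynomial $q$ and rounded Gaussian noise, it follows from $2^{N^{0.51}}$ hardness of learning with errors. That problem is believed to require exponential time, and is supported by a reduction from worst-case lattice problems (Regev 2009).

Define

$$k=\Big\lfloor\frac{\eta\log K}{4\log(1/\beta^2)}\Big\rfloor,$$

and take $d$ to be the least integer for which $kd\ge N$. Then $\log K=\Theta(\sqrt{N\log q})$ and $\log m=O(\sqrt N\log^{3/2}q)$. Assumption 1 therefore rules out efficient tests with advantage $1/m$. All limits are taken as $N\to\infty$. By appending zeros to $s$ and uniform entries to $v$, we may suppose that the equations have $kd$ unknowns.

For a row $w$ and a latent vector $z$, consider the function

$$F_{w,z}(\sigma)=g\Big(\theta+\beta\sum_j\operatorname{Re}\big(\omega^{\sigma_j}e^{-\mathrm i\alpha_j}z_{j,u_j}\big)\Big),\qquad\sigma\in\mathbb F_q^\ell,$$

with Fourier coefficients $\hat F_{w,z}(t)=q^{-\ell}\sum_\sigma F_{w,z}(\sigma)\omega^{-t\cdot\sigma}$. These are efficiently computable because $q^\ell\le m$. The output of the neuron is $F_{w,z}(0)=\sum_t\hat F_{w,z}(t)$. Define the *truncated network* by

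$$\tilde h_\theta(z)_i=\sum_{|t|\ge k}\hat F_{w_i,z}(t).$$

This is real, since the coefficients at $t$ and $-t$ are conjugate.

Finally, fix distinct $\xi_1,\dots,\xi_\ell\in\mathbb F_K$ and a linear identification of $\mathbb F_K^k$ with $\mathbb F_q^{kd}$. Let

$$M_ju=(u,\xi_ju,\dots,\xi_j^{k-1}u).$$

The reduction is given in Algorithm 1.

> **Algorithm 1:** Simulating the network from noisy linear equations
>
> **Input:** Pairs $(v_i,c_i)$, $i=1,\dots,m$.
> **Output:** Weights $W$ and an observation $X$.
>
> Draw $G\sim\gamma$. Then, independently for $i=1,\dots,m$:
>
> 1. Draw $t\in\mathbb F_q^\ell$ and the angles $\alpha_1,\dots,\alpha_\ell$ uniformly.
> 2. If $|t|\ge k$, draw $(u_1,\dots,u_\ell)$ uniformly from the solutions of $\sum_jt_jM_ju_j=v_i$. Otherwise draw it uniformly from $\mathbb F_K^\ell$. This defines $w_i$.
> 3. Set $Y_i=\mathbf 1\{|t|\ge k\}\,\kappa^{-1}q^\ell\operatorname{Re}\{\omega^{c_i}\hat F_{w_i,G}(t)\}$.
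> 4. Draw $X_i\sim N(Y_i,1)$.

The algorithm implicitly plants the latent vector

$$Z_{j,u}=\omega^{(M_ju)\cdot s}\,G_{j,u},\tag{5}$$

which it does not know. Each $Y_i$ is an unbiased estimate of $\tilde h_\theta(Z)_i$, and the Gaussian noise in the last step hides its fluctuations. This leads to the main result.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) Let $X^{(1)},\dots,X^{(n)}$ be observations from (3) with the same $W$, and independent latent vectors and noises. If $n\le K^{A-\eta}$, then every efficient test given $W$ has advantage $o(1)$ in distinguishing them from $n$ independent $N(0,I_m)$ vectors.*

*(b) Let an efficient algorithm map $(W,X)$ to a list of at most $2r$ unit vectors. With high probability, every vector $x$ in the list satisfies*

$$\langle x,Z\rangle\le\tau:=2\sqrt{\ell\log K}=O(\log r).$$

Since $\|Z\|$ is about $\sqrt r$, part (b) says that efficient inference improves on a random guess by at most a logarithmic factor. The algorithm may know $\theta$. It may therefore simulate polynomially many labelled pairs from the model, train an encoder on them, and use that encoder to initialize a Markov chain.

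Theorem 2 is consistent with Qiu and Wang (2020), whose assumptions hold for every network of the form (1). It shows that the constants in their Langevin error bounds and the reciprocal of their admissible step size cannot all be polynomial in the network size, even for typical data.

## 5 Applications: EM Algorithm and VAE

### 5.1 Approximate Gradients and the EM Algorithm

Both SAGD and Monte Carlo EM need posterior expectations. Consider training the weights in the form $W\Theta$, where $\Theta$ is an $r\times r$ matrix. This is equivalent to keeping $W$ and replacing the prior by $N(0,\Theta\Theta^{\mathrm T})$. Differentiating that prior density shows that the log-likelihood gradient at $\Theta=I_r$ is

$$\Gamma=\mathbb E[ZZ^{\mathrm T}\mid W,X]-I_r.$$

**Corollary 1.** *Under Assumption 1, any efficiently computed $\hat Z$ and $\hat\Gamma$ satisfy, with high probability,*

$$\|\hat Z-Z\|^2\ge(1-o(1))r,\qquad|\langle\hat\Gamma,\Gamma\rangle|\le o(1)\,\|\hat\Gamma\|_F\|\Gamma\|_F.$$

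*Moreover, $\|\Gamma\|_F=(1+o(1))r$ with high probability.*

Thus every efficient approximate gradient is asymptotically orthogonal to the true one. One might still hope to match maximum likelihood by a method that avoids the E-step. The next theorem rules this out, even when only the scalar $\theta$ is unknown.

**Theorem 3.** *Suppose that $W$ and $n$ observations from (3) are given.*

*(a) Under Assumption 1, if $n\le K^{A-\eta}$, then every efficient estimator satisfies*

$$\max_{\theta=\pm1}\mathbb P_\theta(|\hat\theta-\theta|\ge1)\ge\tfrac12-o(1).$$

*(b) An estimator computed from the average of all $nm$ observed numbers satisfies*

$$\mathbb E(\hat\theta-\theta)^2\le CK^A(\log K)/n.$$

The polynomial-time sample complexity thus lies between $K^{A-\eta}$ and $K^{A+\eta}$, and the sample mean is essentially optimal. By Theorem 1(b), maximum likelihood needs only $n=1$.

### 5.2 Debiased VAE

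For an encoder distribution $Q$, the log-likelihood exceeds the evidence lower bound by $\mathrm{KL}(Q\|\Pi)$. Refining the encoder by Langevin steps aims to remove this gap.

**Corollary 2.** *Under Assumption 1, let $Q$ be the output distribution of any efficient algorithm on input $(W,X)$. With high probability,*

$$\mathrm{TV}(Q,\Pi)=1-o(1),\qquad\mathrm{KL}(Q\|\Pi)\ge K^A.$$

By Theorem 1(c), the best Gaussian encoder has gap at most $K^{1+o(1)}$. For large $A$, almost all of the gap in Corollary 2 is therefore computational, and a richer variational family cannot remove it.

### 5.3 Reconstruction Error

For binary latent variables we can determine the exponent of the best efficient reconstruction error. Fix $0<\eta<1/4$. In this subsection and its proof, redefine

$$K=2^d,\qquad\ell=\lceil2d/\eta\rceil,\qquad r=\ell K,\qquad m=\lfloor2^{(2-\eta)\ell}\rfloor,$$

so that $r\le m^\eta$ for large $d$. Fix $c_0\in(0,1/2)$ with binary entropy at most $\eta/4$. Let $k=\lfloor c_0\ell\rfloor$, and again take the least $d$ with $kd\ge N$.

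Let $Z$ be uniform on $\{\pm1\}^r$. Each row chooses independent uniform indices $u_j$ and signs $\alpha_j$, and

$$X=h(Z)+\varepsilon,\qquad h(z)_i=\max\Big\{\frac1\ell\sum_j\alpha_jz_{j,u_j}-1+\frac1\ell,\ 0\Big\}.$$

**Theorem 4.** *For estimating $h(Z)$ from $(W,X)$, the following hold.*

*(a) Exhaustive least squares achieves $\mathbb E\|\hat h-h(Z)\|^2\le Cr$.*

*(b) A convex program achieves $\mathbb E\|\hat h-h(Z)\|^2\le2\sqrt{rm}\le m^{1/2+\eta}$.*

*(c) Under Assumption 1 with $q=2$, every efficient estimator has $\|\hat h-h(Z)\|^2\ge m^{1/2-\eta}$ with high probability.*

Parts (a) and (b) are standard, and the program in (b) minimizes the matching loss of Auer, Herbster, and Warmuth (1996). Part (c) shows that no efficient method can guarantee error $r^{O(1)}m^{1/2-c}$ for all such networks, for any $c>0$.

## 6 Conclusion

We have shown that one monotone layer and Gaussian noise suffice to make inference intractable on the model's own data, assuming that noisy linear equations are hard. The obstacle affects posterior sampling, gradient estimation, variational refinement and parameter estimation.

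The result has limits that suggest two directions. First, our networks are wide and their neurons are rarely active. It would be useful to find conditions on activation rates that guarantee efficient inference, and to settle the case of dense Gaussian weights. Second, the reduction gives at most quasi-polynomial lower bounds on running time, and we obtain the tight exponent in Theorem 4 only for the binary prior.

## Appendix

### A.1 Technical Lemmas

The lemmas concern the model (3), with $K$ sufficiently large. We first record two facts.

If $z'_{j,u_j}=\omega^{\sigma_j}z_{j,u_j}$ for all $j$, then $F_{w,z'}$ is a translate of $F_{w,z}$, and

$$\hat F_{w,z'}(t)=\omega^{t\cdot\sigma}\hat F_{w,z}(t).\tag{6}$$

For two independent rows $w,w'$, let $J$ count the indices $j$ with $u_j=u'_j$. Then $J\sim\mathrm{Bin}(\ell,1/K)$, and

$$|\langle w,w'\rangle|\le\beta^2J,\qquad\mathbb E\big[e^J\mathbf 1\{J\ge1\}\big]=\Big(1+\frac{e-1}K\Big)^\ell-\Big(1-\frac1K\Big)^\ell=O(\ell/K).\tag{7}$$

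Given rows with $J=0$, the variables $\langle w,Z\rangle$ and $\langle w',Z\rangle$ are independent.

**Lemma 1.** *For every $W$ in the ensemble, $\mathbb E\|h_\theta(Z)-\tilde h_\theta(Z)\|^2\le e^2K^{-A+\eta/2}$.*

**Lemma 2.** *Algorithm 1 has the following properties.*

*(a) On noisy linear equations with any fixed secret, define $Z$ by (5). Then $(W,Z,X)$ is within total variation distance $K^{-2A}$ of the model (3) with $\tilde h_\theta$ in place of $h_\theta$.*

*(b) In the null case, $(W,G,X)$ is within total variation distance $K^{-2A}$ of an independent triple in which $W$ follows the ensemble, $G\sim\gamma$ and $X\sim N(0,I_m)$.*

**Lemma 3.** *With high probability over $(W,Z)$, all $(z,\theta')\in\mathbb R^r\times[-1,1]$ with $\|z-Z\|+|\theta'-\theta|>K^{-A}$ satisfy*

$$\|h_{\theta'}(z)-h_\theta(Z)\|^2\ge K^{A+2}.$$

### A.2 Proof of Lemma 1

Fix a row and write $F=F_{w,Z}$. Rotating complex coordinates preserves $\gamma$. Hence (6) implies that distinct Fourier coefficients of $F$ are orthogonal in $L^2(\gamma)$.

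Put $x=\beta^2$. Let $\sigma$ have independent entries, each set to zero with probability $x$ and otherwise drawn uniformly from $\mathbb F_q$. Then $\mathbb E\,\omega^{t\cdot\sigma}=x^{|t|}$, so

$$\mathbb E\Big|\sum_{|t|<k}\hat F(t)\Big|^2=\sum_{|t|<k}\mathbb E|\hat F(t)|^2\le x^{-k}\sum_tx^{|t|}\,\mathbb E|\hat F(t)|^2=x^{-k}\,\mathbb E[F(0)F(\sigma)].$$

Given $\sigma$, the arguments of $g$ in $F(0)$ and $F(\sigma)$ are jointly Gaussian. They have mean $\theta$, variance $L$ and covariance $x\sum_j\cos(2\pi\sigma_j/q)$. Each cosine has expectation $x$. Using (4), and $e^y\le1+y+y^2$ for $|y|\le1$, we get

$$\mathbb E[F(0)F(\sigma)]\le e^{2b+2+L}\prod_j\mathbb E\,e^{x\cos(2\pi\sigma_j/q)}\le e^2\lambda^2(1+2x^2)^\ell\le e^2\lambda^2e^{2xL}.$$

The definition of $k$ gives $x^{-k}\le K^{\eta/4}$. Since $L\le31A\log K$, we also have $e^{2xL}\le K^{\eta/4}$. Summing over the rows and using (2) completes the proof. ∎

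### A.3 Proof of Lemma 2

When $|t|\ge k$, the matrix $(t_j\xi_j^{\,p})_{0\le p<k,\ j\le\ell}$ contains $k$ nonzero multiples of distinct Vandermonde columns. The linear map in step 2 is therefore onto. Since $v_i$ is uniform, $(u_1,\dots,u_\ell)$ is uniform given $t$. This is also true when $|t|<k$.

It follows that $W$ has the required distribution and is independent of $G$, the vectors $t$, and the equation noises. For fixed $s$, the vector $Z$ is a rotation of $G$. Thus $Z\sim\gamma$, independently of $W$.

Condition on $(W,G)$, so that the $Y_i$ are independent. For row $i$, put $\sigma_j=(M_ju_j)\cdot s$. If $|t|\ge k$, then $c_i=t\cdot\sigma+e_i$, and (6) gives

$$\omega^{c_i}\hat F_{w_i,G}(t)=\omega^{e_i}\hat F_{w_i,Z}(t).$$

Averaging over $e_i$ and $t$ yields $\mathbb E[Y_i\mid W,G]=\tilde h_\theta(Z)_i$. In the null case, $c_i$ is uniform and independent of everything else, so $\mathbb E[Y_i\mid W,G]=0$.

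Next we bound $Y_i$. Let $R_i=\beta\sum_j|G_{j,u_j}|$. The Cauchy–Schwarz inequality and the identity $\mathbb E\exp(|G_{j,u}|^2/4)=2$ give

$$\mathbb P(R_i>\ell\log q)\le2^\ell\exp\Big(-\frac{\ell\log^2q}{4\beta^2}\Big)\le q^{-10\ell}.$$

So with probability at least $1-q^{-\ell}$ over $(W,G)$, all rows have $R_i\le\ell\log q$. On this event, (4) gives $|\hat F_{w_i,G}(t)|\le e^{b+1}q^\ell$. Since $e^b\le m^{-1/2}$,

$$|Y_i|\le\zeta:=Cq^{-5\ell/2}.$$

Let $Y$ have mean $\mu$ and satisfy $|Y|\le\zeta\le1/2$. Let $Y'$ be an independent copy, and let $P$ be the law of $Y$ plus an independent standard normal variable. A Gaussian integral gives

$$\chi^2\big(P\,\|\,N(\mu,1)\big)=\mathbb E\,e^{(Y-\mu)(Y'-\mu)}-1\le(\operatorname{Var}Y)^2\le\zeta^4.$$

KL is at most $\chi^2$ and adds over independent coordinates. Hence the conditional law of $X$ has KL divergence at most $m\zeta^4\le Cq^{-\ell}$ from the Gaussian with the same mean and identity covariance. By Pinsker's inequality, the total variation error in both cases is at most $q^{-\ell}+Cq^{-\ell/2}\le K^{-2A}$. ∎

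### A.4 Proof of Lemma 3

We first show that enough rows are active. Let $\rho(Z)=\mathbb P(\langle w,Z\rangle\ge1.1L\mid Z)$. Unconditionally $\langle w,Z\rangle\sim N(0,L)$, so

$$\mathbb E\rho(Z)\ge cL^{-1/2}e^{-0.605L}.$$

For two fixed rows, the probability that both inner products are at least $1.1L$ is at most

$$e^{-2.42L}\,\mathbb E\,e^{1.1\langle w+w',Z\rangle}\le e^{-1.21L}e^J.$$

By (7) and independence when $J=0$,

$$\operatorname{Var}\rho(Z)\le e^{-1.21L}\,O(\ell/K)=o\big((\mathbb E\rho(Z))^2\big).$$

Also $\mathbb P(|Z_{j,u}|>2\sqrt{\log K})=K^{-2}$. Therefore, with high probability,

$$\rho(Z)\ge6e^{-2L/3},\qquad\max_{j,u}|Z_{j,u}|\le2\sqrt{\log K}.$$

Fix such a $Z$. Put $\delta=K^{-A}$ and $\Delta=z-Z$. For $(z,\theta')$ as in the lemma, consider the set of rows

$$E=\big\{w:\ \langle w,Z\rangle\ge L+2,\ \ |\langle w,\Delta\rangle+\theta'-\theta|\ge\delta/K\big\}.$$

We claim that $\mathbb P(E)\ge\rho(Z)/(3K)$.

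If $\|\Delta\|\le\delta/(4\sqrt L)$, then $|\theta'-\theta|\ge3\delta/4$ and $|\langle w,\Delta\rangle|\le\delta/4$. The second condition always holds, and the claim follows.

Otherwise, some coordinate has $|\Delta_{j,u}|>\delta/(4\sqrt{L\ell K})$. Each of the $\ell$ terms in $\langle w,Z\rangle$ has absolute value at most $\sqrt{\log K}$. So with probability at least $\rho(Z)$, the terms other than the $j$th sum to at least $1.1L-\sqrt{\log K}$. This forces $\langle w,Z\rangle\ge L+2$ for every choice of $(u_j,\alpha_j)$.

Condition on all the other indices and angles. With probability $1/K$ we have $u_j=u$, and then

$$\langle w,\Delta\rangle+\theta'-\theta=c'+\beta|\Delta_{j,u}|\cos(\alpha_j-\arg\Delta_{j,u})$$

for a fixed number $c'$. With probability $1/3$, the cosine has absolute value at least $1/2$ and the sign of $c'$, taken as positive if $c'=0$. The whole expression then has absolute value at least $\beta|\Delta_{j,u}|/2\ge\delta/K$. This proves the claim.

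Each $E$ is a fixed set intersected with a union of two halfspaces in $\mathbb R^r$. These sets have VC dimension $O(r)$. By the Vapnik–Chervonenkis inequality, with high probability their empirical frequencies are uniformly within $C\sqrt{r\log m/m}$ of their probabilities. This error is $o(e^{-2L/3}/K)$, because $m\ge e^{6\ell}$ and $\ell\ge256L$. Hence every $E$ contains at least $me^{-2L/3}/K$ rows of $W$.

For a row in $E$, we have $\langle w,Z\rangle+\theta\ge L+1$. By monotonicity and (4), its two outputs differ by at least $e^{L+b}\delta/(2K)$. Using (2) and $e^{L/3}\ge K^{10A}$, we conclude that

$$\|h_{\theta'}(z)-h_\theta(Z)\|^2\ge\frac{me^{-2L/3}}K\cdot\frac{e^{2L+2b}\delta^2}{4K^2}=\frac{e^{L/3}}{4K^{3A+3}}\ge K^{A+2}.\qquad∎$$

### A.5 Proof of Theorem 1

Put $D=h_{\theta'}(z)-h_\theta(Z)$. The likelihood ratio of $(z,\theta')$ against $(Z,\theta)$ is

$$\Lambda(z,\theta')=\exp\big(\langle\varepsilon,D\rangle-\|D\|^2/2\big).$$

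The map $(z,\theta')\mapsto D$ is $\sqrt{m(L+1)}$-Lipschitz. Take an $m^{-2}$-net of the set $\{\|z\|\le m,\ |\theta'|\le1\}$. It has $\exp(O(r\log m))$ points, and moving to the nearest one changes $D$ by at most $1/m$.

Let $S=Cr\log m=K^{1+o(1)}$ with $C$ large. With high probability, Lemma 3 holds, $\|Z\|^2\le2r$ and $\|\varepsilon\|\le2\sqrt m$. By a Gaussian union bound, we may also suppose that $\langle\varepsilon,D\rangle\le\sqrt S\|D\|$ on the net. Then, throughout the bounded set,

$$\log\Lambda\le\sqrt S(\|D\|+1)+1-\|D\|^2/2\le2S-\|D\|^2/4.\tag{8}$$

Everywhere we have $\Lambda\le e^{\|\varepsilon\|^2/2}\le e^{2m}$. So for each $\theta'$,

$$\int_{\|z\|>m}\Lambda\,d\gamma\le e^{2m}\,2^{r/2}e^{-m^2/4}\le e^{-m}.\tag{9}$$

On the ball of radius $m^{-2}$ about $Z$, we have $\Lambda(z,\theta)\ge1/2$. This ball has $\gamma$-measure at least $2e^{-S}$. Together with (8) and (9), this gives

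$$e^{-S}\le\int\Lambda(z,\theta)\,d\gamma(z)\le e^{2S}+1.\tag{10}$$

By Lemma 3 and (8)–(10), for every $\theta'$,

$$\frac{\int\mathbf 1\{\|z-Z\|+|\theta'-\theta|>K^{-A}\}\,\Lambda(z,\theta')\,d\gamma}{\int\Lambda(z,\theta)\,d\gamma}\le e^{3S-K^{A+2}/4}+e^{S-m}\le e^{-K^{A+1}}.$$

Taking $\theta'=\theta$ proves (a). If $|\theta'-\theta|>K^{-A}$, the left side equals $p_{\theta'}(X)/p_\theta(X)$, which proves (b).

For (c), take $Q=N(Z,m^{-4}I_r)$ and write

$$\mathrm{KL}(Q\|\Pi)=\mathrm{KL}(Q\|\gamma)-\mathbb E_Q\log\Lambda(z,\theta)+\log\int\Lambda(z,\theta)\,d\gamma.$$

The first term is $O(r\log m)$. The second is at most 1, since $\mathbb E_Q\|D\|^2\le Lr/m^3$. The third is $O(S)$ by (10). ∎

### A.6 Proof of Theorem 2

Given $W$ and the latent vectors, the true and truncated models are Gaussian with identity covariance. By Lemma 1 and Pinsker's inequality, their joint laws for $n$ observations, including the latent vectors, differ in total variation by at most

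$$C\sqrt{nK^{-A+\eta/2}}\le CK^{-\eta/4}.$$

It therefore suffices to prove both statements for the truncated model.

For (a), suppose that an efficient test has advantage at least $c>0$ for infinitely many $N$. Given $m$ input pairs, run Algorithm 1 to obtain $(W,X)$, and choose $i$ uniformly from $\{1,\dots,n\}$. Form a sample whose $i$th observation is $X$. Generate the earlier observations from the truncated network with weights $W$, and let the later ones be pure noise. Then apply the test.

By Lemma 2, the two input cases produce neighboring members of the sequence of hybrid laws that runs from pure noise to the truncated model, each up to error $K^{-2A}$. The differences telescope over $i$. We thus distinguish the two input cases efficiently with advantage at least $c/n-2K^{-2A}\ge1/m$, contradicting Assumption 1.

For (b), run Algorithm 1, retain $G$, and give $(W,X)$ to the list algorithm. For each vector $x$ in its list, compute

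$$T(x)=\sum_{j=1}^\ell\max_\phi\sum_{u\in\mathbb F_K}\operatorname{Re}\big(\bar x_{j,u}\,\omega^{\phi(u)}G_{j,u}\big),$$

where $\phi$ ranges over the $K$ linear forms from $\mathbb F_K$ to $\mathbb F_q$. Accept if $T(x)>\tau$ for some $x$. This test is efficient.

On noisy linear equations, $u\mapsto(M_ju)\cdot s$ is one of these forms, so $T(x)\ge\langle x,Z\rangle$.

In the null case, Lemma 2(b) lets us treat $G$ as independent of the list. Then $T(x)$ is a maximum of $K^\ell$ standard normal variables. The acceptance probability is at most

$$2rK^\ell e^{-\tau^2/2}+K^{-2A}=o(1).$$

By Assumption 1, it is also $o(1)$ on noisy linear equations. Lemma 2(a) now gives the result. ∎

### A.7 Proof of Corollary 1

With high probability, $\|Z\|^2=(1+o(1))r$. Applying Theorem 2(b) to $\hat Z/\|\hat Z\|$ gives

$$\|\hat Z-Z\|^2\ge\|Z\|^2-2\tau\|\hat Z\|+\|\hat Z\|^2\ge\|Z\|^2-\tau^2.$$

This bound is trivial if $\hat Z=0$, and it proves the first claim.

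Let $Z'$ be a draw from $\Pi$. Its marginal law is $\gamma$, and Theorem 1(a) gives $\mathbb P(\|Z'-Z\|>1)=o(1)$. Splitting on this event and using the Cauchy–Schwarz inequality, we obtain

$$\mathbb E\|Z'Z'^{\mathrm T}-ZZ^{\mathrm T}\|_F\le2\sqrt r+1+o(r)=o(r).$$

Since $\|I_r\|_F=\sqrt r$, Jensen's inequality gives $\|\Gamma-ZZ^{\mathrm T}\|_F=o(r)$ with high probability. In particular, $\|\Gamma\|_F=(1+o(1))r$.

Let $x_1,\dots,x_r$ be orthonormal eigenvectors of the symmetric part of $\hat\Gamma$. Applying Theorem 2(b) to the list $\{\pm x_i\}$ yields

$$|\langle\hat\Gamma,ZZ^{\mathrm T}\rangle|\le\|\hat\Gamma\|_F\Big(\sum_i\langle x_i,Z\rangle^4\Big)^{1/2}\le\tau\|Z\|\,\|\hat\Gamma\|_F=o(r)\|\hat\Gamma\|_F.$$

The remaining claim follows. ∎

### A.8 Proof of Theorem 3

By Theorem 2(a), the samples at $\theta=1$ and $\theta=-1$ are both indistinguishable from noise. The probabilities of $\{\hat\theta>0\}$ under these two values therefore differ by $o(1)$. This proves (a).

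For (b), let $\bar X$ be the average of all observed numbers. Its mean given $W$ is $\mu(\theta)=\mathbb E\,g(y+\theta)$, where $y\sim N(0,L)$. By (4),

$$\mu'(\theta)\ge\tfrac12e^{L+b}\,\mathbb P(y>L+1)\ge c\lambda/\sqrt L.$$

The same bounds on $g$ give

$$\mathbb E[h_\theta(Z)_i\,h_\theta(Z)_{i'}\mid W]\le e^2\lambda^2e^{\langle w_i,w_{i'}\rangle},$$

and the covariance vanishes when $J=0$. By (2) and (7),

$$\mathbb E(\bar X-\mu(\theta))^2\le\frac1n\Big\{\frac1m+e^2\lambda^2\Big(\frac{e^L}m+O(\ell/K)\Big)\Big\}\le\frac{2\lambda^2K^A}n.$$

Project $\bar X$ onto $[\mu(-1),\mu(1)]$ and apply $\mu^{-1}$. The resulting estimator has mean squared error at most $CLK^A/n$. ∎

### A.9 Proof of Corollary 2

Let $B$ be the ball of radius $K^{-A}$ about $Z$. With high probability, every $z\in B$ satisfies $\langle z/\|z\|,Z\rangle\ge\|Z\|-2>\tau$. Theorem 2(b) therefore gives $\mathbb E\,Q(B)=o(1)$, and so $Q(B)=o(1)$ with high probability.

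Theorem 1(a) gives $\Pi(B^c)\le\exp(-K^{A+1})$, which proves the total variation claim. Applying the data processing inequality to the indicator of $B$ gives

$$\mathrm{KL}(Q\|\Pi)\ge Q(B^c)K^{A+1}-\log2\ge K^A.\qquad∎$$

### A.10 Proof of Theorem 4

For (a), the least squares error $D=\hat h-h(Z)$ satisfies $\|D\|^2\le2\langle\varepsilon,D\rangle$. Thus $\|D\|$ is at most twice the largest absolute value of $2^r$ standard normal variables, and $\mathbb E\|D\|^2\le Cr$.

For (b), write $h(z)_i=\max(\langle w_i,z\rangle-1+1/\ell,0)$, where $\|w_i\|\le1$. Let $\hat z$ minimize the convex function $\frac12\|h(z)\|^2-\langle X,Wz\rangle$ over $[-1,1]^r$, and put $\hat h=h(\hat z)$. The gradient of this function is $W^{\mathrm T}(h(z)-X)$. The activation is nondecreasing and 1-Lipschitz, so first-order optimality gives

$$\|\hat h-h(Z)\|^2\le\langle\hat h-h(Z),W(\hat z-Z)\rangle\le\langle\varepsilon,W(\hat z-Z)\rangle\le2\sqrt r\,\|W^{\mathrm T}\varepsilon\|.$$

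Taking expectations proves (b).

For (c), note that $\log m=O(\sqrt N)$, so Assumption 1 applies to efficient tests. We have $h(Z)_i=f_i/\ell$, where

$$f_i=\mathbf 1\{\alpha_jZ_{j,u_j}=1\text{ for all }j\}=2^{-\ell}\sum_{t\in\mathbb F_2^\ell}\prod_j(\alpha_jZ_{j,u_j})^{t_j}.$$

Let $\tilde f_i$ be the part of this sum with $|t|\ge k$. There are at most $2^{\eta\ell/4}$ omitted terms, so

$$\sum_i(f_i-\tilde f_i)^2\le m\,2^{-(2-\eta/2)\ell}\le2^{-\eta\ell/2}.\tag{11}$$

Run steps 1 and 2 of Algorithm 1 with uniform signs for $G$ and the $\alpha_j$, and define $Z$ by (5). Replace step 3 by

$$Y_i=\mathbf 1\{|t|\ge k\}\,(-1)^{c_i}\prod_j(\alpha_jG_{j,u_j})^{t_j}.$$

As in Lemma 2, $(W,Z)$ has the required law and $\mathbb E[Y_i\mid W,G]=\kappa\tilde f_i$. In the null case this conditional mean is zero.

We also replace step 4. Let $\varphi$ be the standard normal density, put $\mu=\sqrt2/\ell$, and define

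$$\psi(x)=\{\varphi(x-\mu)-\varphi(x)\}\,\mathbf 1\{|x-\mu/2|\le\ell^{2/3}\}.$$

This function is odd about $\mu/2$, so it integrates to zero. For large $\ell$,

$$|\psi|\le(e^{\mu\ell^{2/3}}-1)\varphi\le\kappa\varphi/2.$$

Draw $X_i^\circ$ from the density $\varphi+Y_i\psi/\kappa$, using rejection sampling.

In the null case, $X^\circ\sim N(0,I_m)$ independently of $W$. On noisy linear equations, its coordinates are conditionally independent with densities $\varphi+\tilde f_i\psi$. The $\chi^2$ divergence of this density from $\varphi+f_i\psi$ is at most $(f_i-\tilde f_i)^2$. In turn, $\varphi+f_i\psi$ is within total variation distance $\exp(-\ell^{4/3}/3)=o(1/m)$ of $N(\mu f_i,1)$. By (11), the conditional law of $X^\circ$ is within $o(1)$ of $N(\sqrt2\,h(Z),I_m)$.

Draw an independent $\varepsilon'\sim N(0,I_m)$ and set $X^\pm=(X^\circ\pm\varepsilon')/\sqrt2$. Up to total variation error $o(1)$, these are two conditionally independent observations of $h(Z)$. In the null case they are independent noise vectors. Run the estimator on $(W,X^+)$, and accept if $\hat h\ne0$ and

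$$\langle\hat h/\|\hat h\|,X^-\rangle>\ell.$$

The null acceptance probability is $o(1)$.

In the model, $\sum_if_i\sim\mathrm{Bin}(m,2^{-\ell})$. So with high probability,

$$\|h(Z)\|^2\ge\frac{m2^{-\ell}}{2\ell^2}\ge2m^{1/2-\eta}.$$

If also $\|\hat h-h(Z)\|^2<m^{1/2-\eta}$, then $\langle\hat h/\|\hat h\|,h(Z)\rangle\ge\|h(Z)\|/\sqrt2\ge2\ell$. In that event the test accepts with conditional probability $1-o(1)$. By Assumption 1, the event has probability $o(1)$. ∎

## References

Auer, P.; Herbster, M.; and Warmuth, M. K. 1996. Exponentially many local minima for single neurons. In *NIPS 8*.

Bangachev, K.; Bresler, G.; Tiegel, S.; and Vaikuntanathan, V. 2025. Near-optimal time-sparsity trade-offs for solving noisy linear equations. In *STOC*.

Barbier, J.; Krzakala, F.; Macris, N.; Miolane, L.; and Zdeborová, L. 2019. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116(12).

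Blum, A.; Kalai, A.; and Wasserman, H. 2003. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM* 50(4).

Brennan, M.; Bresler, G.; and Huleihel, W. 2018. Reducibility and computational lower bounds for problems with planted sparse structure. In *COLT*.

Daras, G.; Dagan, Y.; Dimakis, A. G.; and Daskalakis, C. 2022. Score-guided intermediate layer optimization: Fast Langevin mixing for inverse problems. In *ICML*.

Diakonikolas, I.; Diakonikolas, J.; Kane, D. M.; Wang, P.; and Zarifis, N. 2023. Information-computation tradeoffs for learning margin halfspaces with random classification noise. In *COLT*.

Diakonikolas, I.; Kane, D. M.; and Ren, L. 2023. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. In *ICML*.

Gupta, S.; Jalal, A.; Parulekar, A.; Price, E.; and Xun, Z. 2024. Diffusion posterior sampling is computationally intractable. In *ICML*.

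Hand, P., and Voroninski, V. 2018. Global guarantees for enforcing deep generative priors by empirical risk. In *COLT*.

Kakade, S.; Kalai, A.; Kanade, V.; and Shamir, O. 2011. Efficient learning of generalized linear and single index models with isotonic regression. In *NIPS*.

Kingma, D. P., and Welling, M. 2014. Auto-encoding variational Bayes. In *ICLR*.

Lei, Q.; Jalal, A.; Dhillon, I. S.; and Dimakis, A. G. 2019. Inverting deep generative models, one layer at a time. In *NeurIPS*.

Ma, Z., and Wu, Y. 2015. Computational barriers in minimax submatrix detection. *Annals of Statistics* 43(3).

Pareek, D., and Risteski, A. 2022. The effects of invertibility on the representational complexity of encoders in variational autoencoders. In *ICLR*.

Qiu, Y., and Wang, X. 2020. Stochastic approximate gradient descent via the Langevin algorithm. In *AAAI*. arXiv:2002.05519.

Regev, O. 2009. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM* 56(6).

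Risteski, A., and Vuong, T.-D. 2026. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

Shamir, A. 1979. How to share a secret. *Communications of the ACM* 22(11).

Song, M. J.; Zadik, I.; and Bruna, J. 2021. On the cryptographic hardness of learning single periodic neurons. In *NeurIPS*.

Yu, Y., and Zhang, J. 2016. Cryptography with auxiliary input and trapdoor from constant-noise LPN. In *CRYPTO*.
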